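# When Can Variable Groups Be Aggregated without Losing the Structure of a Bayesian Network?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the nodes of a Bayesian network are large groups of variables, it is common to replace each group by a small summary before studying the structure. We determine when this can be done without creating spurious dependencies. For discrete groups, we prove a dichotomy. If every two nonadjacent groups are d-separated by at most one group, then any given features can be extended to summaries that satisfy the Markov property to any desired accuracy, with a size that does not depend on the sizes of the groups. For every other structure, there are faithful networks in which each extension keeps a constant fraction of the bits or creates a spurious dependency of almost one bit. For an arbitrary structure, we identify exactly which missing edges can be preserved. Gaussian groups behave differently. Under groupwise faithfulness, $2^k-1$ linear features preserve all conditional independencies and dependencies among $k$ groups exactly, and this is optimal up to a factor of $O(k)$. Without groupwise faithfulness, no bound exists even for twelve groups.

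## 1 Introduction

A Bayesian network describes the conditional independencies of a distribution by a directed acyclic graph (DAG). In many applications the natural nodes are groups of variables, such as the genes of a pathway, the grid points of a climate field, or the views of a multi-view data set. Parviainen and Kaski [12] introduced group DAGs for this setting, together with the groupwise faithfulness assumption under which they can be learned.

Working with whole groups is expensive, since the number of states of a group is exponential in its size. The usual remedy is to aggregate each group into a mean, a few principal components, or a learned code. Parviainen and Kaski set this approach aside because the aggregates need not have the same conditional independencies as the groups.

It is well known that a particular aggregate can fail. We ask whether *any* aggregate can succeed. We allow the summary to be chosen with full knowledge of the distribution and unlimited computation. We require that each group is summarized separately, that given features of interest are kept, and that the size of the summary does not grow with the groups.

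Our main result answers this question for every DAG (Section 3.1). Discrete groups can always be aggregated if and only if every two nonadjacent nodes are d-separated by at most one node. In an arbitrary DAG, the missing edges that can always be preserved are exactly those with such a separator. The negative results hold for networks that are both faithful and groupwise faithful (Section 3.2). The positive results rest on a graphical criterion for when separately computed features can replace a conditioning set (Section 3.3) and on a refinement algorithm (Section 4.1).

We then turn to Gaussian groups (Section 4.2). Here groupwise faithfulness guarantees exact linear summaries of bounded dimension for every DAG. We find the worst-case dimension up to a linear factor and show that the assumption cannot be dropped.

### 1.1 Related Work

Burge and Lane [2] learn networks over aggregated variables. Wahl et al. [17] discuss how dimension reduction can mislead causal discovery on groups. Ninad et al. [11] define valid aggregation maps, which preserve the independence model, and propose scores for checking and tuning a map. We study when such maps exist and how large they must be.

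The closest work in the discrete case is that of Hoessly [4], who gives conditions under which a fixed lumping of states preserves the factorization of a network. He also shows that, for most DAGs, every fixed nontrivial lumping fails for some distribution. Our quantifiers are in the opposite order: the distribution comes first, and we ask whether some lumping works. Thams and Lundborg [16] analyze the bias that an insufficient embedding of the conditioning variable causes in an independence test.

Kocaoglu [5] studies learning from tests with small conditioning sets. His 1-closure of a DAG joins the pairs that cannot be separated by at most one node. We show that aggregation forces the same adjacencies, even when conditioning sets of every size are allowed.

Linear causal abstractions are studied by Massidda et al. [9]; see also [8]. The closure condition in our Gaussian algorithm is the consistency condition familiar from that literature. Our contributions in the Gaussian case are the preservation of all dependencies within a fixed dimension, and the lower bounds.

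Several of our tools are borrowed. We use the discrepancy bound of Babai, Nisan and Szegedy [1] for the generalized inner product, which extends the two-party bound of Chor and Goldreich [3]. Forwarding sums of random bits, as in Lemma 4, is a standard device in secure message transmission [13]. Our refinement argument follows entropy proofs of the regularity lemma [15]. For two-layer DAGs, our dichotomy parallels the fact that weak hypergraph regularity suffices for counting linear hypergraphs [6].

## 2 Preliminaries

### 2.1 Conditional Independencies

The groups are indexed by $[k]=\{1,\dots,k\}$. The vector of variables in group $i$ is $X_i$, and $X_A=(X_i)_{i\in A}$. Until Section 4.2, all state spaces are finite. We write $\mathrm{Ent}$ for entropy and $I(\cdot\,;\cdot\mid\cdot)$ for conditional mutual information, both in bits.

For a bit $\beta$ and a random variable $Z$, let
$$\mathrm{bias}(\beta\mid Z)=\sum_z\big|E[(-1)^\beta\,1\{Z=z\}]\big|.$$
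The binary entropy of $p$ is at least $1-|1-2p|$, so $\mathrm{Ent}(\beta\mid Z)\ge 1-\mathrm{bias}(\beta\mid Z)$.

### 2.2 Bayesian Networks

A *variable DAG* $G$ has individual variables as nodes, and a *group DAG* $H$ has node set $[k]$. We number the nodes of $H$ topologically and write $\mathrm{pre}(j)=\{1,\dots,j-1\}$. The parent set of $j$ is $\mathrm{pa}(j)$, and its *family* is $\{j\}\cup\mathrm{pa}(j)$. The set $\mathrm{an}(S)$ consists of $S$ and its ancestors.

We write $A\perp_H B\mid S$ for d-separation. A distribution is *Markov to $H$* if each d-separation is a conditional independence among the groups. It is *groupwise faithful to $H$* if the converse also holds. Two nodes are *1-separable* if some set of at most one node d-separates them.

Let $M(S)$ be the moral graph on $\mathrm{an}(S)$, in which two nodes are joined when they lie in the family of a common node of $\mathrm{an}(S)$. We use three standard facts.

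- **(F1)** $A\perp_H B\mid S$ if and only if $S$ meets every path from $A$ to $B$ in $M(A\cup B\cup S)$ [7].
- **(F2)** Almost all parameters of a binary or linear Gaussian network give a distribution faithful to its DAG [10, 14].
- **(F3)** Say that $G$ *follows* $H$ if each arc of $G$ stays inside a group or goes along an arc of $H$. Then every distribution Markov to $G$ is Markov to $H$. If $G$ also contains a copy of $H$ on one variable from each group, then every distribution faithful to $G$ is groupwise faithful to $H$.

For the first part of (F3), multiply the factors within each group. For the second, a d-connecting path of $H$ remains d-connecting in the copy. Such copies are also used in [12].

## 3 Independencies after Aggregation

### 3.1 Aggregability

A *summary* is a tuple $f=(f_1,\dots,f_k)$ in which $f_i$ is a function of $X_i$. We identify $f_i$ with the random variable $f_i(X_i)$. The *size* of $f$ is the largest number of values of any $f_i$. A summary $g$ *refines* $f$ if each $f_i$ is a function of $g_i$. We think of $f$ as the features of interest, and of $g$ as those features together with whatever is needed to avoid spurious dependencies.

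We measure the spurious dependencies by
$$D_H(g)=\sum_{j=1}^k I\big(g_j;\,g_{\mathrm{pre}(j)\setminus\mathrm{pa}(j)}\mid g_{\mathrm{pa}(j)}\big).$$
This is the Kullback–Leibler divergence between the distribution of $g$ and the network with structure $H$ fitted to it. In particular, it bounds $I(g_A;g_B\mid g_S)$ whenever $A\perp_H B\mid S$.

One cannot ask for $D_H(g)=0$. Let $X_1$ be uniform on $\{1,\dots,n\}$, and let $X_2$ and $X_3$ be conditionally independent coins with success probability $X_1/(n+1)$. Their covariance given $g_1$ is $\mathrm{Var}(X_1\mid g_1)/(n+1)^2$, which vanishes only if $g_1$ is injective. We therefore allow a small error.

**Definition 1 (Aggregability).** A group DAG $H$ is *aggregable* if for every $K$ and $\varepsilon>0$ there is an $N$ with the following property. For every distribution Markov to $H$, every summary of size at most $K$ has a refinement $g$ of size at most $N$ with $D_H(g)\le\varepsilon$.

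The bound $N$ may not depend on the distribution or on the sizes of the groups. To see what can go wrong, let $X_1$ and $X_2$ be independent uniform strings of $m$ bits. Let $X_3$ and $X_4$ both equal their inner product modulo 2. Then $X_3$ and $X_4$ are independent given $X_1$ and $X_2$. However, short separate summaries of $X_1$ and $X_2$ reveal almost nothing about the inner product [3]. Given those summaries, $X_3$ and $X_4$ are the same nearly uniform bit.

Our main theorem says exactly which structures avoid such obstructions.

**Theorem 2.** *A group DAG is aggregable if and only if every two nonadjacent nodes are 1-separable.*

The condition can be checked with $O(k^3)$ d-separation queries. It holds for polytrees and complete DAGs. It also holds for two-layer DAGs in which no two children share two parents, although these may have many undirected cycles and large parent sets. It fails for the diamond $1\to2\to4$, $1\to3\to4$.

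The next theorem describes what remains of an arbitrary DAG.

**Theorem 3.** *Let $H$ be any group DAG.*

*(i) For every $K$ and $\varepsilon>0$ there is an $N$ with the following property. For every distribution Markov to $H$, every summary $f$ of size at most $K$ has a refinement $g$ of size at most $N$ such that, for all disjoint $A,B,S$ with $|S|\le1$,*
$$I(g_A;g_B\mid g_S)\le\varepsilon\quad\text{if }A\perp_H B\mid S,$$
*and in every case*
$$I(g_A;g_B\mid g_S)\ge I(f_A;f_B\mid X_S)-\varepsilon .$$

*(ii) Let $c=1/(k4^k)$. For all large $m$ there is a faithful Bayesian network on $O(m)$ binary variables, of bounded in-degree and groupwise faithful to $H$, with a summary $f$ of size at most $2^k$ such that the following holds. Every refinement $g$ of $f$ of size at most $2^{cm}$ satisfies*
$$I(g_a;g_b\mid g_S)\ge0.9$$
*for every pair $a,b$ that is not 1-separable and every $S\subseteq[k]\setminus\{a,b\}$. The implied constants depend only on $k$.*

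Suppose that $I(f_a;f_b\mid X_S)\ge\lambda$ for every d-connection with $|S|\le1$. By part (i) with $\varepsilon<\lambda/2$, one bounded summary answers all such queries correctly at the threshold $\lambda/2$. This recovers the skeleton of the 1-closure of $H$. If $H$ is aggregable, it recovers the Markov equivalence class of $H$. By part (ii), no further edge can be guaranteed to disappear, whatever summaries and conditioning sets are used.

We prove Theorem 3(ii) in Section 3.2, and the remaining claims in Section 4.1.

### 3.2 Spurious Dependencies

We allow features that look at several groups at once. We first show that two groups can share a bit that is hidden from any one set containing no separator. All arithmetic on bits is modulo 2.

**Lemma 4.** *Let $a\ne b$, and suppose that no subset of $T\subseteq[k]\setminus\{a,b\}$ d-separates $a$ and $b$. Then there is a binary network following $H$ in which groups $a$ and $b$ both contain a uniform bit $\xi$, and $X_T$ is a function of a random vector $\delta$ independent of $\xi$. The network has in-degree at most two and $O(k^2)$ variables.*

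*Proof.* Take a path that d-connects $a$ and $b$ given $T\cap\mathrm{an}(\{a,b\})$. Its colliders $c_1,\dots,c_\ell$ lie in $\mathrm{an}(\{a,b\})$. Every node on a path is an ancestor of a collider or of an endpoint, so the whole path lies in $\mathrm{an}(\{a,b\})$. Hence no non-collider lies in $T$.

Deleting the colliders leaves nonempty segments $\tau_0\ni a,\ \tau_1,\dots,\tau_\ell\ni b$. Each segment has a top node from which its other nodes are reached along arcs. The top node of $\tau_i$ draws a uniform bit $y_i$, which is copied to every node of $\tau_i$. The collider $c_i$ has a parent in each of its two neighboring segments, and it stores only $\delta_i=y_{i-1}+y_i$. The bit $\delta_i$ is then copied along a directed path from $c_i$ to $a$ or to $b$.

Let $L$ be the set of indices sent to $a$. Since $y_0+y_\ell=\sum_i\delta_i$, the bit
$$\xi=y_0+\sum_{i\in L}\delta_i=y_\ell+\sum_{i\notin L}\delta_i$$
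can be computed inside both $a$ and $b$ by gates with two inputs. The map $(y_0,\dots,y_\ell)\mapsto(\xi,\delta_1,\dots,\delta_\ell)$ is a bijection, so $\xi$ is uniform and independent of $\delta$. Groups in $T$ store only coordinates of $\delta$. ∎

Next, we hide one bit from many sets simultaneously.

**Theorem 5.** *Let $q\ge1$, and suppose that none of $T_1,\dots,T_q\subseteq[k]\setminus\{a,b\}$ contains a set that d-separates $a$ and $b$. For every $m$ there is a binary network following $H$, with $O(k^2qm)$ variables and in-degree at most two, in which groups $a$ and $b$ both contain a bit $\beta$ with the following property. If $Z_i$ is a function of $X_{T_i}$ and $Z=(Z_1,\dots,Z_q)$ has at most $2^{m/4^q}$ values, then*
$$\mathrm{bias}(\beta\mid Z)\le e^{-m/4^q}.$$

*Proof.* For each $i$, take $m$ copies of the network of Lemma 4 for $T_i$, with all $qm$ copies independent. Groups $a$ and $b$ then share independent uniform vectors $\xi^1,\dots,\xi^q\in\{0,1\}^m$. Both compute
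$$\beta=\sum_{t=1}^m\prod_{i=1}^q\xi^i_t .$$

Condition on all the vectors $\delta$. The $\xi^i$ remain independent and uniform, they determine all variables, and $X_{T_i}$ does not depend on $\xi^i$. Thus $1\{Z=z\}=\prod_i\varphi_i$, where $\varphi_i$ takes values in $\{0,1\}$ and does not depend on $\xi^i$.

As in [1], apply the Cauchy–Schwarz inequality $q$ times. The $i$th application removes $\varphi_i$ and replaces $\xi^i$ by two independent copies $\xi^{i,0}$ and $\xi^{i,1}$. We obtain
$$\Big|E\Big[(-1)^\beta\prod_i\varphi_i\Big]\Big|^{2^q}\le E\prod_{\omega\in\{0,1\}^q}(-1)^{\beta(\xi^{1,\omega_1},\dots,\xi^{q,\omega_q})}=E(-1)^{\sum_t\prod_i(\xi_t^{i,0}+\xi_t^{i,1})}=(1-2^{1-q})^m.$$
After averaging over $\delta$, each value $z$ contributes at most $e^{-2m/4^q}$ to the bias. Summing over $z$ proves the claim. ∎

*Proof of Theorem 3(ii).* For each pair $a,b$ that is not 1-separable, apply Theorem 5 with the empty set and all singletons outside $\{a,b\}$, so that $q=k-1$. Take the resulting networks independently. Add an independent binary network on a copy of $H$, with one new variable in each group. Let $f_a$ list the bits $\beta$ stored in group $a$.

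Fix such a pair, and denote its two copies of $\beta$ by $\beta_a$ and $\beta_b$. If $g$ has size at most $2^{cm}$, then $g_S$ has at most $2^{m/4^k}$ values. Conditioning on all the other networks and applying Theorem 5 gives $\mathrm{bias}(\beta_a\mid g_S)\le e^{-m/4^k}$.

By (F2), we can perturb the parameters to obtain a faithful distribution within total variation distance $0.001$. By (F3), it is groupwise faithful to $H$. The perturbation changes each bias by at most $0.002$, uniformly in $g$. Also $P(\beta_a\ne\beta_b)\le0.001$, so $\mathrm{Ent}(\beta_a\mid\beta_b)\le0.02$. For a refinement $g$ of $f$ we therefore have
$$I(g_a;g_b\mid g_S)\ge\mathrm{Ent}(\beta_a\mid g_S)-\mathrm{Ent}(\beta_a\mid\beta_b)\ge0.978-e^{-m/4^k},$$
which is at least $0.9$ for large $m$. ∎

### 3.3 Sufficient Features

We now ask when a few features, each computed from a part of $X_S$, can carry almost all the information that $X_S$ has about $f_A$. The answer is again graphical, and it can be checked for each node of $A$ separately.

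**Theorem 6.** *Let $A$ and $S$ be disjoint, and let $T_1,\dots,T_q\subseteq S$ with $q\ge1$. Consider the condition*
$$\text{for every }a\in A\text{ there is an index }i(a)\text{ with }a\perp_H S\setminus T_{i(a)}\mid T_{i(a)}.\tag{$*$}$$

*(i) Suppose that $(*)$ holds. Take a distribution Markov to $H$ and a summary $f$, and let $R$ be the product of the numbers of values of $f_a$, $a\in A$. For every $n\ge1$ there are functions $Z_i$ of $X_{T_i}$ such that $Z=(Z_1,\dots,Z_q)$ has at most $R^n$ values and*
$$I(f_A;X_S\mid Z)\le\log_2(1+R/n).$$

*(ii) Suppose that $(*)$ fails. For every $m$ there is a network following $H$ on $O(k^2qm)$ binary variables, with a variable $\beta$ in a group of $A$, such that $I(\beta;X_S\mid Z)\ge1-e^{-m/4^q}$ for all such $Z$ with at most $2^{m/4^q}$ values.*

*Proof.* (i) We first construct a sampler for the distribution given $X_S=x$. For a component $C$ of $M(S)-S$, let $\partial C\subseteq S$ be its set of neighbors. The distribution on $\mathrm{an}(S)$ factorizes over cliques of $M(S)$. Hence the vectors $X_C$ are independent given $X_S=x$, and the distribution of $X_C$ depends only on $x_{\partial C}$.

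Generate each $X_C$ from $x_{\partial C}$ and its own random seed. Then generate the nodes outside $\mathrm{an}(S)$ in topological order, each from its parents and its own seed. Let $\rho$ be the collection of seeds, whose distribution does not depend on $x$. Let $Y_a(x,\rho)$ be the value generated at $a$.

Tracing the construction backwards shows that $Y_a$ can depend on $x_s$ only if $M(\{a\}\cup S)$ has a path from $a$ to $s$ with no other node in $S$. By $(*)$ and (F1), every such $s$ lies in $T_{i(a)}$.

Take independent copies $\rho^1,\dots,\rho^n$, and let $Z_i$ list the values $f_a(Y_a(x,\rho^t))$ for all $t$ and all $a$ with $i(a)=i$. For fixed seeds, $Z_i$ is a function of $x_{T_i}$. For fixed $x$, the tuple $Z$ consists of $n$ independent samples from $p_x$, the distribution of $f_A$ given $X_S=x$.

We finish with the standard bound for the add-one estimator. Let $n_w$ be the number of samples equal to $w$, and put $\hat p(w)=(n_w+1)/(n+R)$. The binomial distribution satisfies $E[1/(n_w+1)]\le1/((n+1)p_x(w))$. By Jensen's inequality,
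$$E\sum_wp_x(w)\log_2\frac{p_x(w)}{\hat p(w)}\le\log_2\frac{n+R}{n+1}\le\log_2(1+R/n).$$
Average over $x$, and fix seeds for which the averaged bound holds. Since $\hat p$ is a function of $Z$,
$$\mathrm{Ent}(f_A\mid Z)\le E[-\log_2\hat p(f_A)]\le\mathrm{Ent}(f_A\mid X_S)+\log_2(1+R/n).$$

(ii) Let $a$ violate $(*)$, and add to $H$ a new sink $b$ with parent set $S$. For each $i$, (F1) gives a path in $M(\{a\}\cup S)$ from $a$ to $S\setminus T_i$ that avoids $T_i$. This path extends to $b$, so no subset of $T_i$ d-separates $a$ and $b$.

Apply Theorem 5. The sink $b$ is never the top node of a segment in Lemma 4, so it draws no random bits. Hence $\beta$ is a function of $X_S$. After deleting group $b$, we have $I(\beta;X_S\mid Z)=\mathrm{Ent}(\beta\mid Z)\ge1-e^{-m/4^q}$. ∎

Part (i) also shows that the hypothesis of Theorem 5 is exact. If some $T_i$ contains a separator $S$ of $a$ and $b$, then a bounded function $Z$ of $X_S$ makes $I(f_a;X_b\mid Z)\le I(f_a;X_S\mid Z)$ small. Thus bounded features, each looking at no more than $r$ other groups, can always screen off $f_a$ from $f_b$ if and only if $a$ and $b$ have a separator of size at most $r$.

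To apply Theorem 6 to the Markov property, we need separators inside the parent sets.

**Lemma 7.** *Suppose that every two nonadjacent nodes of $H$ are 1-separable. Let $P=\mathrm{pa}(j)$ be nonempty and $v\in\mathrm{pre}(j)\setminus P$. Then $v\perp_H P\setminus\{s\}\mid s$ for some $s\in P$.*

*Proof.* Write $M_v=M(\{v,j\})$. It suffices to find an $s\in P$ that lies on every path from $v$ to $j$ in $M_v$. Indeed, a path from $v$ to $P\setminus\{s\}$ in $M(\{v\}\cup P)$ that avoids $s$ would extend to $j$. If there is no path from $v$ to $j$, any $s$ works.

Otherwise, by 1-separability and (F1), some node $u\notin\{v,j\}$ lies on all these paths. Choose such a $u$ closest to $j$ in $M_v$, and suppose that $u\notin P$. Since $u<j$, the nodes $u$ and $j$ are nonadjacent.

An edge of $M_v$ that is missing from $M_u$ lies in the family of some $w\in\mathrm{an}(v)\setminus\mathrm{an}(\{u,j\})$. Such a $w$ has a directed path to $v$ that avoids $u$. So the edge has an endpoint in the component of $v$ in $M_v-u$. A path from $u$ to $j$ never enters that component. Therefore every path from $u$ to $j$ in $M_v$ is also a path in $M_u$.

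Since $u$ and $j$ are 1-separable, all these paths pass through one node $u'\notin\{u,j\}$. Then $u'$ lies on every path from $v$ to $j$ in $M_v$ and is closer to $j$ than $u$, a contradiction. ∎

## 4 Constructing Summaries

### 4.1 Discrete Groups

Theorem 6 repairs one independence statement at a time. The added features can violate other statements, because a group that is conditioned on in one statement is tested in another. We now order the repairs so that the process stops.

A *constraint* with *head* $j$ is a triple $(j,B,S)$ with $B$ and $S$ disjoint subsets of $\mathrm{pre}(j)$. A summary $g$ *violates* it if $I(g_j;g_B\mid g_S)>\varepsilon$. The constraint is *repairable* if there is a set $P\subseteq S$ such that

1. $B\perp_H(\{j\}\cup S)\setminus P\mid P$, and
2. $P$ is empty, or every $v\in B$ satisfies $v\perp_H P\setminus\{s\}\mid s$ for some $s\in P$.

If $P$ is empty, the constraint is never violated. Otherwise, Theorem 6(i) gives functions $Z_s$ of $X_s$, for $s\in P$, with $I(g_B;X_P\mid Z)\le\varepsilon/2$. To *repair* the constraint is to replace $g_s$ by $(g_s,Z_s)$ for every $s\in P$. The new size is bounded in terms of $k$, $\varepsilon$ and the old size.

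**Algorithm 1** REFINE$(j,g)$

> **Input:** A summary $g$, a tolerance $\varepsilon$, and a set of repairable constraints.
> **Output:** A refinement that violates no constraint with head at most $j$.
> 1. If $j=0$, return $g$.
> 2. Set $g\leftarrow$ REFINE$(j-1,g)$.
> 3. If $g$ violates no constraint with head $j$, return $g$.
> 4. Repair one violated constraint with head $j$, and go to step 2.

**Lemma 8.** *Let the distribution be Markov to $H$. Algorithm 1 terminates with the stated output, whose size is bounded by a function of $k$, $\varepsilon$ and the size of the input.*

*Proof.* Suppose that $g$ violates $(j,B,S)$ and that the repair produces $g'$. By the first condition of repairability,
$$I(g_j;g_B\mid g'_S)\le\mathrm{Ent}(g_B\mid Z)-\mathrm{Ent}(g_B\mid X_{S\cup\{j\}})=I(g_B;X_P\mid Z)\le\varepsilon/2.$$
Consequently,
$$\mathrm{Ent}(g_j\mid g'_S)\le\mathrm{Ent}(g_j\mid g_S,g_B)+\varepsilon/2<\mathrm{Ent}(g_j\mid g_S)-\varepsilon/2 .$$

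A call to REFINE$(j,\cdot)$ changes only coordinates below $j$. So $g_j$ stays fixed during the call, and $\mathrm{Ent}(g_j\mid g_S)$ never increases. If the input has size $K$, each of the at most $3^k$ constraints with head $j$ is therefore repaired at most $2\varepsilon^{-1}\log_2K$ times.

The call thus consists of a bounded number of repairs and recursive calls. Termination and the size bound follow by induction on $j$. The output is correct because the algorithm returns only after step 2 has handled all smaller heads. ∎

*Proof of Theorem 2.* Suppose that all nonadjacent pairs are 1-separable. By Lemma 7, the constraints $(j,\mathrm{pre}(j)\setminus\mathrm{pa}(j),\mathrm{pa}(j))$ are repairable with $P=\mathrm{pa}(j)$. Running REFINE$(k,f)$ with tolerance $\varepsilon/k$ gives a bounded refinement with $D_H(g)\le\varepsilon$.

Conversely, let $a<b$ be nonadjacent and not 1-separable. In the networks of Theorem 3(ii), every refinement of size at most $2^{cm}$ has $D_H(g)\ge I(g_a;g_b\mid g_{\mathrm{pa}(b)})\ge0.9$. Since $m$ can be arbitrarily large, $H$ is not aggregable. ∎

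*Proof of Theorem 3(i).* Both claims hold for every refinement when $S$ is empty, so let $S=\{s\}$.

For each $s$, apply Theorem 6(i) to the original summary $f$, with $A=[k]\setminus\{s\}$ and $S=T_1=\{s\}$. Append the resulting feature to $f_s$. Every further refinement $g$ then satisfies $I(f_{A\cup B};X_s\mid g_s)\le\varepsilon$ for all $A,B$ not containing $s$. Therefore
$$I(g_A;g_B\mid g_s)\ge I(f_A;f_B\mid g_s)\ge\mathrm{Ent}(f_A\mid X_s)+\mathrm{Ent}(f_B\mid X_s)-\mathrm{Ent}(f_{A\cup B}\mid X_s)-\varepsilon,$$
which is the second claim.

Now let $A\perp_H B\mid s$, and put $A_j=A\cap\mathrm{pre}(j)$ and $B_j=B\cap\mathrm{pre}(j)$. By the chain rule, $I(g_A;g_B\mid g_s)$ equals
$$I(g_{A_s};g_{B_s}\mid g_s)+\sum_{j\in A,\ j>s}I(g_j;g_{B_j}\mid g_{A_j},g_s)+\sum_{j\in B,\ j>s}I(g_j;g_{A_j}\mid g_{B_j},g_s).$$

The first term is zero for every summary. Indeed, $s$ has no descendants in $A_s\cup B_s$, so by (F1) the sets $A_s$ and $B_s$ have no common ancestor. They cannot both share an ancestor with $s$, because the parents of $s$ are joined in the moral graph. Hence one of $X_{A_s}$ and $X_{B_s}$ is independent of the other together with $X_s$.

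Each remaining term corresponds to a repairable constraint with $P=\{s\}$. Run Algorithm 1 with tolerance $\varepsilon/k$ on all these constraints, for all $A$, $B$ and $s$. ∎

### 4.2 Gaussian Groups

Let the variables be jointly Gaussian with mean zero and nonsingular covariance. Let $L_i$ be the space of linear functions of $X_i$, with covariance as the inner product. A *linear summary* is a choice of subspaces $U_i\subseteq L_i$, and we write $U_S=\bigoplus_{s\in S}U_s$. Following the terminology of [11], it is *valid* if the $U_i$ satisfy exactly the same conditional independence statements as the $X_i$. It is *full* if $U_i=L_i$ for all $i$.

Fix $S$. Let $\pi$ be the orthogonal projection onto $L_S$, and let $Q$ be the projection onto the orthogonal complement of $U_S$. The orthogonal decomposition $Qu=(u-\pi u)+Q\pi u$ gives
$$\mathrm{Cov}(u,u'\mid U_S)=\mathrm{Cov}(u,u'\mid X_S)+\langle Q\pi u,Q\pi u'\rangle.\tag{1}$$

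For the arcs $i\to j$ of $H$, define linear maps $B_{ij}:L_j\to L_i$ by $E[u\mid X_{\mathrm{pa}(j)}]=\sum_{i\in\mathrm{pa}(j)}B_{ij}u$.

**Algorithm 2** LINEARSUMMARY

> **Input:** A group DAG $H$ and a covariance matrix.
> **Output:** A linear summary.
> 1. Draw $(v_1,\dots,v_k)\in L_1\times\dots\times L_k$ from any distribution with a density.
> 2. For $i=k,\dots,1$, set $U_i=\mathrm{span}(v_i)+\sum_{j:\,i\to j}B_{ij}U_j$.
> 3. Return $(U_1,\dots,U_k)$.

**Theorem 9.** *If the distribution is groupwise faithful to $H$, then Algorithm 2 returns a valid summary with probability one. The dimension of $U_i$ is at most the number of directed paths starting at $i$, including the path of length zero. In particular, the total dimension is at most $2^k-1$.*

*Proof.* The dimension bound follows by induction from step 2. A directed path is determined by its nonempty node set, so there are at most $2^k-1$ paths.

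For $u\in U_j$, the regression $\sum_iB_{ij}u$ lies in $U_{\mathrm{pa}(j)}$, and the residual is independent of all earlier groups. So the summary is Markov to $H$. By groupwise faithfulness, it has every independence of the groups.

Any dependence between sets of Gaussian groups is witnessed by a pair of groups. So let $X_a$ and $X_b$ be dependent given $X_S$. The space $U_S$ is spanned by finitely many vectors that depend linearly on $v=(v_1,\dots,v_k)$. Outside a proper algebraic set, a fixed subfamily of these vectors is a basis, and $\mathrm{Cov}(v_a,v_b\mid U_S)$ is a rational function of $v$. It suffices to show that this function is not identically zero.

Choose $v^*$ such that $\mathrm{Cov}(v_a^*,v_b^*\mid X_S)\ne0$ and $\pi v_a^*=\sum_{s\in S}v_s^*$. For every $v$, the vector $\sum_{s\in S}v_s$ lies in $U_S$. Hence
$$\|Q\pi v_a\|\le\Big\|\pi v_a-\sum_{s\in S}v_s\Big\|,$$
and the right-hand side tends to zero as $v\to v^*$. By (1), $\mathrm{Cov}(v_a,v_b\mid U_S)$ is nonzero on a neighborhood of $v^*$. There are finitely many triples $(a,b,S)$, so almost every $v$ preserves all dependencies. ∎

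Prescribed features, such as group means, can be added to the span in step 2, and the same proof applies. With $d$ prescribed features per group, the bounds are multiplied by $d+1$.

The next two theorems show that the exponential bound is nearly exact and that ordinary faithfulness cannot replace groupwise faithfulness. Their proofs are in Appendix A.

**Theorem 10.** *For every $k\ge14$ there is a groupwise faithful Gaussian distribution with $k$ groups and at least $2^k/(64k)$ variables whose only valid linear summary is the full one.*

**Theorem 11.** *There are faithful Gaussian Bayesian networks with in-degree two, twelve groups, and arbitrarily many variables whose only valid linear summary is the full one.*

## 5 Discussion

For discrete groups, the possibility of aggregation is decided by a simple property of the group DAG. Missing edges that need at most one conditioning group can all be preserved at once. A missing edge that needs two or more can be lost under every small summary. No better method of encoding the groups separately can avoid this. One has to compute features from several groups jointly or restrict the distribution. Gaussianity is such a restriction, and there groupwise faithfulness, introduced in [12] to make the structure learnable, also makes the groups compressible.

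These are worst-case results about a known distribution. They do not give the number of samples needed to find a good summary. The bound produced by Algorithm 1 is very large, and we have not tried to optimize it. The Gaussian lower bounds concern linear summaries only.

Theorem 3 settles which adjacencies survive in a DAG that is not aggregable. It does not classify every statement between sets of groups with a larger conditioning set. We leave open whether the statements that can always be preserved are exactly the separations of the 1-closure.

## Appendix A. Proofs of Theorems 10 and 11

Both proofs use a rule that forces variables into every valid summary. Let $G\subseteq G^+$ be variable DAGs on the same grouped variables. Neighbors always refer to $G$. First mark each variable that forms a group by itself and has a neighbor. Then apply the following rule repeatedly.

> Take marked variables $x$ and $y$ in distinct groups $i$ and $j$, and a set $S$ of other groups such that $X_S$ d-separates $X_i$ from $X_j$ in $G^+$. If $x$ and $y$ have the same unmarked neighbors in $X_S$, and these neighbors lie in distinct groups, mark them.

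**Lemma 12.** *If all variables can be marked, then some Gaussian distribution faithful to $G^+$ has no valid linear summary other than the full one.*

*Proof.* For $t>0$, take a linear Gaussian network on $G^+$ with unit error variances. Choose the coefficients within $t^2$ of $t$ on the arcs of $G$, and within $t^2$ of zero on the other arcs. By (F2), we can make the distribution faithful to $G^+$. Its covariance matrix is
$$\Sigma_t=\mathrm{Id}+t\Gamma+O(t^2),$$
where $\Gamma$ is the adjacency matrix of the skeleton of $G$. We identify linear functions with their coefficient vectors.

Suppose that along a sequence $t\to0$ there are valid summaries $U^t$ that are not full. By compactness of Grassmannians, we may assume that each $U_i^t$ has constant dimension and converges to a subspace $U_i$. We show by induction that every marked variable belongs to the limit space of its group. Then $U$ is full, which contradicts the constant dimensions.

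An initially marked variable is dependent on another group, by faithfulness. Every valid summary must therefore keep its one-dimensional space.

For an application of the rule, choose $u_t\in U_i^t$ and $u_t'\in U_j^t$ converging to $x$ and $y$. The projection of $u_t$ onto $L_S$ is
$$\big((\Sigma_t)_{SS}\big)^{-1}(\Sigma_tu_t)_S=t(\Gamma x)_S+o(t),$$
and similarly for $u_t'$. Both conditional covariances in (1) vanish, by d-separation and validity. Dividing by $t^2$ and taking the limit gives
$$\big\langle Q(\Gamma x)_S,\,Q(\Gamma y)_S\big\rangle=0,$$
where the inner product is now Euclidean and $Q$ projects onto the complement of $U_S$.

The marked neighbors in $X_S$ already lie in $U_S$. Hence both arguments equal $Qw$, where $w$ is the sum of the common unmarked neighbors. It follows that $w\in U_S=\bigoplus_sU_s$. The terms of $w$ lie in distinct groups, so each belongs to the space of its group. ∎

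*Proof of Theorem 10.* Put $s=\lceil\log_2k\rceil+2$ and $\ell=k-s-1$. For $k\ge14$ we have $\ell-1\ge s$. Name and order the groups as
$$P_0,\dots,P_{s-1},\ Y_1,\dots,Y_\ell,\ Y'.$$
Let $H$ contain all forward arcs except $Y_\ell\to Y'$ and the arcs $P_{j\bmod s}\to Y_j$ for $1\le j<\ell$.

Build a rooted tree whose root has level $\ell$. A node of level $j$ has one child at each level $i\ge1$ with $j-s<i<j$. For each tree node $u$ of level $j$, create variables $x_u\in Y_j$ and $y_u\in P_{j\bmod s}$, except that the variable $y_u$ of the root is placed in $Y'$. Every level occurs, so every group is nonempty.

For each tree edge $uw$, join both $x_u$ and $y_u$ to both $x_w$ and $y_w$. The levels of $u$ and $w$ differ modulo $s$, so each joined pair lies in groups that are adjacent in $H$. Direct these edges as in $H$ to obtain $G$. Let $G^+$ contain every arc between variables that goes along an arc of $H$. By (F3), a distribution faithful to $G^+$ is groupwise faithful to $H$.

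The two variables of the root form groups by themselves, so they are marked initially. Process the tree nodes in order of decreasing level. The variables $x_u$ and $y_u$ have the same neighbors. Their groups are d-separated by $\mathrm{pa}(Y_j)$ if $u$ has level $j<\ell$, and by $\mathrm{pa}(Y')$ if $u$ is the root. Their unmarked neighbors belong to the children of $u$, and these variables lie in distinct groups of the separator. So the rule marks them. Eventually all variables are marked, and Lemma 12 applies.

It remains to count. Let $n=\ell-1$. Tree nodes of level one correspond to compositions of $n$ into parts smaller than $s$. Of all $2^{n-1}$ compositions, the fraction with a part of size at least $s$ is at most $n2^{1-s}\le1/2$. Each tree node gives two variables, so there are at least $2^{n-1}=2^{k-s-3}\ge2^k/(64k)$ variables. ∎

*Proof of Theorem 11.* Take variables $a_r,b_r,c_r,d_r$ for $0\le r\le m$, where $m\ge2$. For $r<m$, let $a_r$ and $b_r$ have the parents $a_{r+1},c_{r+1}$, and let $c_r$ and $d_r$ have the parents $b_{r+1},d_{r+1}$. Let $G=G^+$ be this DAG. For each of the four letters form three groups, according to whether $r$ is zero, odd, or even and positive.

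Apart from edges between consecutive layers, the moral graph contains only edges of the forms $a_rc_r$ and $b_rd_r$. So it has no edge between the group of $a_r$ and the group of $b_r$. By (F1), these two groups are d-separated by the other ten. The same holds for the groups of $c_r$ and $d_r$.

Layer zero is marked initially. If layers $0,\dots,r$ are marked, then the pair $a_r,b_r$ marks $a_{r+1}$ and $c_{r+1}$, and the pair $c_r,d_r$ marks $b_{r+1}$ and $d_{r+1}$. Thus all variables are marked, and Lemma 12 applies. ∎
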